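\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\btheta}{\bm\theta}
\newcommand{\htheta}{\widehat{\bm\theta}}
\newcommand{\ttheta}{\widetilde{\bm\theta}}
\newcommand{\hc}{\widehat{\bm c}}
\newcommand{\bc}{\overline{\bm c}}

\begin{document}

\title[Auto-regression of weakly locally stationary processes]
{A short proof of the minimax rate for the auto-regression of weakly locally stationary processes}
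\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roueff and S\'anchez-P\'erez expanded the error of the tapered Yule-Walker
estimator of a weakly locally stationary process in powers of the bandwidth.
They deduced that Romberg extrapolation reaches the minimax rate for every
H\"older index. We give a short and self-contained proof of these results. The
estimator is compared with the Yule-Walker vector of the covariances averaged
over the window. One linear identity controls the difference, and the expansion
is Taylor's formula for that vector as a function of the width of the window.
Since no product of random errors appears, fewer moments are needed. For time
varying autoregressive (TVAR) processes, four moments suffice for the quadratic
risk, whatever the smoothness.
\end{abstract}

\maketitle

\section{Introduction}

To forecast a long time series, one often has to allow its dependence structure
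to drift. A common practice is to fit an autoregression on a window of $M$
observations out of $T$. A wider window reduces the variance of the fit, but it
mixes different regimes and creates a bias. The local stationarity of
\citet{Dahlhaus1996} is the usual framework for measuring this trade-off.

For time varying autoregressive (TVAR) processes, \citet{DG1998} computed the
leading bias and variance of the tapered Yule-Walker estimator.
\citet{MPR2005} showed that coefficients with H\"older index $\beta$ cannot be
estimated faster than $T^{-\beta/(2\beta+1)}$, and reached this rate for
$\beta\le2$. The restriction on $\beta$ was removed by \citet{RS2018}, cited
below as [RS], in the wider class of weakly locally stationary processes. Their
main result expands the error of the Yule-Walker estimator in powers of $M/T$,
up to the largest integer $k<\beta$, and then cancels these powers by combining
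several bandwidths (Theorems~3.2 and~3.4 and Corollary~3.6 there).

The proof in [RS], the only one that we know of, centres the estimator at its
target. The bias of each empirical covariance is expanded to order $k$, with one
Riemann sum for each moment of the taper. The solution of the Yule-Walker
equations is then developed in a Neumann series with remainder. Finally the
first expansion is substituted into the second. This produces products of up to
$k+1$ random matrices, each made of a polynomial part, a remainder and a
fluctuation, which have to be sorted and bounded.

Our purpose is to show that these steps can be avoided by centring elsewhere.
Let $\bm\vartheta(x)$ be the Yule-Walker vector of the local covariances averaged
over a window of rescaled width $x$. The estimator is close to
$\bm\vartheta(M/T)$, by one linear identity and one Riemann sum, neither of which
involves $k$. The curve $\bm\vartheta$ is deterministic, starts at the target, and
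is as smooth as the covariances by the chain rule. Its Taylor polynomial is the
required expansion. As by-products, a risk bound in $L^q$ only uses the
$L^q$-norms of the empirical covariances, and a symmetric taper is seen to remove
all the odd terms.

The ingredients have been used before. The linear identity is the one that [RS]
iterate in their Lemma~A.1. We also take from them the use of a deterministic
bound on the estimator, which saves inverting a random matrix; see also
\citet{DG1998}. This bound comes from the classical minimum phase property of
prediction polynomials (see e.g.\ \citealp{PK1983}), which we prove by the
well-known reflection of zeros. Yule-Walker vectors of window-averaged
covariances appear in \citet{KPF2019}, who centre the untapered estimator at such
a vector to obtain exponential inequalities. That prediction coefficients inherit
the smoothness of the covariances is used for sieve estimation by
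\citet{DZ2023}, and extrapolation along a smooth path of solutions is a standard
idea (see e.g.\ \citealp{Bach2020}). What we add is the observation that the
smoothness of $\bm\vartheta$ in the width of the window gives the whole theorem of
[RS].

Section~\ref{sec:setting} describes the model and the estimator, and
Section~\ref{sec:main} states the main results. Their proof, in
Appendices~\ref{app:lemma} and~\ref{app:main}, only uses calculus and linear
algebra. Section~\ref{sec:tvar} and Appendix~\ref{app:tvar} contain an application
to TVAR processes, on which nothing else depends.

\section{General setting}\label{sec:setting}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean,
$\ell_1$ and supremum norms, and set $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. The
prediction order $d\ge1$ and the smoothness index $\beta>0$ are fixed, and
\[
\beta=k+\alpha\quad\text{with } k\in\N,\ \alpha\in(0,1],\qquad b=\min(1,\beta).
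\]

\subsection{Main definitions}
The H\"older ball $\Lambda(\beta,R)$ consists of the $k$ times differentiable
functions $g$ on $\R$ such that
\[
\max_{0\le m\le k}\,\sup_{u}\|g^{(m)}(u)\|
+\sup_{0<|u-u'|<1}\frac{\|g^{(k)}(u)-g^{(k)}(u')\|}{|u-u'|^\alpha}\le R .
\]
Treating $|u-u'|<1$ and $|u-u'|\ge1$ separately, we see that for all $u,u'\in\R$
and $0\le m\le k$,
\begin{equation}\label{eq:holder}
\|g^{(m)}(u)-g^{(m)}(u')\|\le2R|u-u'|^\alpha,\qquad
\|g(u)-g(u')\|\le2R|u-u'|^b .
\end{equation}

Let $(X_{t,T})$ be centred, square integrable real random variables, indexed by
integers $t\in\Z$ and $T\ge T_0\ge1$. A \emph{local spectral density} is a
function $f(u,\lambda)\ge0$ on $\R^2$ that is $2\pi$-periodic and locally
integrable in $\lambda$. The true and the local covariances are
\[
\gamma^*(t,T,j)=\E[X_{t,T}X_{t-j,T}],\qquad
\gamma(u,j)=\int_{-\pi}^{\pi}\rme^{\rmi j\lambda}f(u,\lambda)\,\rmd\lambda .
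\]
Weak local stationarity is expressed by Assumption (M-1) of [RS], which we only
need up to lag $d$.
\begin{itemize}
\item[\textbf{(M)}] We have $f\ge f_->0$ and $f(\cdot,\lambda)\in\Lambda(\beta,R)$
for all $\lambda$. Moreover, for $t\in\Z$, $T\ge T_0$ and $0\le j\le d$,
\begin{equation}\label{eq:wls}
|\gamma^*(t,T,j)-\gamma(t/T,j)|\le R\,T^{-b}.
\end{equation}
\end{itemize}
Letting $T\to\infty$ with $t/T\to u$ shows that the vector
$\bm c_u=(\gamma(u,j))_{0\le j\le d}$ is real.

\subsection{Statement of the problem}
For $\bm c=(c_0,\dots,c_d)\in\R^{d+1}$, put
\[
\Gamma(\bm c)=(c_{|i-j|})_{1\le i,j\le d},\qquad
\bm\gamma(\bm c)=[c_1\ \dots\ c_d]',\qquad
\Phi(\bm c)=\Gamma(\bm c)^{-1}\bm\gamma(\bm c),
\]
the last one when $\Gamma(\bm c)$ is invertible. The maps $\Gamma$ and
$\bm\gamma$ are linear, and the \emph{Yule-Walker map} $\Phi$ is rational. Under
(M) we have $f_-\le f\le R$. As
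$\bm a'\Gamma(\bm c_u)\bm a=\int_{-\pi}^{\pi}|\sum_ja_j\rme^{\rmi j\lambda}|^2f(u,\lambda)\,\rmd\lambda$,
every $\bm c_u$ lies in the compact convex set
\[
\mathcal D=\bigl\{\bm c\in\R^{d+1}:\ \|\bm c\|_\infty\le2\pi R,\ \
\bm a'\Gamma(\bm c)\bm a\ge2\pi f_-\|\bm a\|^2\text{ for all }\bm a\in\R^d\bigr\}.
\]
The problem is to estimate the local prediction vector $\btheta_u=\Phi(\bm c_u)$
at $u=t/T$.

\subsection{Tapered Yule-Walker estimate}
Take a taper $h:[0,1]\to\R$ and an even bandwidth $M\ge2$. Set
$Y_s=h(s/M)X_{t+s-M/2,T}$ for $1\le s\le M$, and $Y_s=0$ otherwise. The empirical
covariances $\hc=(\widehat c_0,\dots,\widehat c_d)$ and the estimator are
\begin{equation}\label{eq:estimator}
\widehat c_j=\frac1M\sum_{s=1}^MY_sY_{s-j},\qquad \htheta_{t,T}(M)=\Phi(\hc),
\end{equation}
with $\htheta_{t,T}(M)=0$ if $\hc=0$. Lemma~\ref{lem:bound} shows that this is well
defined. In [RS] the sum is divided by $H_M=\sum_{s=1}^Mh^2(s/M)$ instead of $M$.
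The estimator is the same, since $\Phi$ is invariant under scaling.

\section{Main results in the general framework}\label{sec:main}

\subsection{Additional notation and assumptions}
The condition on the taper is that of [RS].
\begin{itemize}
\item[\textbf{(H)}] There are $0=y_0<\dots<y_N=1$ such that $h$ is $\mathcal C^1$
on each $(y_{i-1},y_i]$. The function $h$ and its piecewise derivative $h'$ are
bounded, and $\int_0^1h^2=1$.
\end{itemize}
We call $h$ \emph{symmetric} if $h(y)=h(1-y)$ on $[0,1]$. For a given $q\ge1$, the
fluctuations are controlled as follows.
\begin{itemize}
\item[\textbf{(C$_q$)}] For all $t\in\Z$, $T\ge T_0$, $M\in2\N^*$ and $0\le j\le d$,
we have $\|\widehat c_j-\E\widehat c_j\|_{L^q}\le C_qM^{-1/2}$.
\end{itemize}
Assumption (C) of [RS] is the same bound for the covariances normalized by $H_M$,
required for all $q$, all lags and all tapers. It implies (C$_q$) for every $q$,
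because $H_M/M\le\|h\|_\infty^2$.

The letter $K$ denotes a constant, possibly different at each occurrence, that
only depends on $d$, $\beta$, $R$, $f_-$ and on the constants $N$,
$\|h\|_\infty$, $\|h'\|_\infty$ of (H).

\subsection{Bound of the estimation risk}
We begin with the expansion of the error.

\begin{theorem}\label{thm:expansion}
Assume \textup{(M)} and \textup{(H)}. There are vectors
$\bm a_1(u),\dots,\bm a_k(u)\in\R^d$, determined by $h$, $f$ and $u$, such that for
all $t\in\Z$, $T\ge T_0$ and $M\in2\N^*$,
\begin{equation}\label{eq:expansion}
\htheta_{t,T}(M)-\btheta_{t/T}
=\sum_{\ell=1}^k\bm a_\ell(t/T)\Bigl(\frac MT\Bigr)^\ell+\bm r_M+\bm v_M,
\end{equation}
where, for every realization of the process,
\begin{equation}\label{eq:remainders}
\|\bm r_M\|\le K\Bigl(\frac1M+\Bigl(\frac MT\Bigr)^\beta\Bigr),\qquad
\|\bm v_M\|\le K\,\|\hc-\E\hc\|_\infty .
\end{equation}
In particular $\|\bm v_M\|_{L^q}\le KC_qM^{-1/2}$ for each $q$ such that
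\textup{(C$_q$)} holds. If $h$ is symmetric, then $\bm a_\ell=0$ for all odd $\ell$.
\end{theorem}

See Appendix~\ref{app:proof-expansion} for the proof.

The polynomial in \eqref{eq:expansion} is removed by Romberg's method. Let
$S=\{1,\dots,k\}$. If $h$ is symmetric, any of the odd elements may be dropped from
$S$. Define the weights $\omega_j$ and the extrapolated estimator by
\begin{equation}\label{eq:romberg}
\sum_{j=0}^{|S|}\omega_jz^j=\prod_{\ell\in S}\frac{z-2^\ell}{1-2^\ell},\qquad
\ttheta_{t,T}(M)=\sum_{j=0}^{|S|}\omega_j\,\htheta_{t,T}(2^jM).
\end{equation}
Taking $z=1$ and $z=2^\ell$ gives
\begin{equation}\label{eq:weights}
\sum_j\omega_j=1,\qquad \sum_j\omega_j2^{j\ell}=0\quad\text{for }\ell\in S.
\end{equation}
These are the equations that define the weights in [RS], with $S=\{1,\dots,k\}$ in
their Theorem~3.4 and $S=\{2,\dots,k\}$ in their Remark~3.5.

\begin{theorem}\label{thm:romberg}
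Assume \textup{(M)} and \textup{(H)}. For all $t\in\Z$, $T\ge T_0$ and $M\in2\N^*$,
\[
\ttheta_{t,T}(M)-\btheta_{t/T}=\widetilde{\bm r}_M+\widetilde{\bm v}_M,
\]
where $\|\widetilde{\bm r}_M\|\le K(1/M+(M/T)^\beta)$ for every realization, and
$\|\widetilde{\bm v}_M\|_{L^q}\le KC_qM^{-1/2}$ for each $q$ such that
\textup{(C$_q$)} holds.
\end{theorem}

Balancing the two terms gives the rate.

\begin{corollary}\label{cor:rate}
Assume \textup{(M)}, \textup{(H)} and \textup{(C$_q$)}, and let
$M=2\lfloor T^{2\beta/(2\beta+1)}\rfloor$. For all $t\in\Z$, $T\ge T_0$ and
$0<p\le q$,
\[
\bigl\|\ttheta_{t,T}(M)-\btheta_{t/T}\bigr\|_{L^p}\le K(1+C_q)\,T^{-\beta/(2\beta+1)}.
\]
\end{corollary}

Both statements are derived in Appendix~\ref{app:proof-romberg}.

\begin{remark}
Under Assumption (C), these three results give Theorem~3.2, Theorem~3.4 and
Corollary~3.6 of [RS]. We display some dependences that are present in their proof
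but not in their notation. The vectors $\bm a_\ell$ depend on the location $t/T$,
the constant of the corollary depends on that of (C), and $K$ depends on the
number $N$ of pieces of the taper. The last dependence cannot be omitted: a step
taper that vanishes at every other point $s/M$ gives $\widehat c_1=0$ for any data.
As in their proof, $\bm r_M$ may be random although its bound is not; see however
Remark~\ref{rem:deterministic}.
\end{remark}

\section{Application to TVAR processes}\label{sec:tvar}

Let $(\xi_t)_{t\in\Z}$ be i.i.d.\ with mean $0$ and variance $1$, and consider the
equation
\begin{equation}\label{eq:tvar}
X_{t,T}=\sum_{j=1}^d\theta_j(t/T)X_{t-j,T}+\sigma(t/T)\xi_t
\end{equation}
under the following condition, in which $\delta\in(0,1)$ and $\sigma_->0$.
\begin{itemize}
\item[\textbf{(T)}] The functions $\btheta=[\theta_1\ \dots\ \theta_d]'$ and $\sigma$
belong to $\Lambda(\beta,R_0)$, and $\sigma\ge\sigma_-$. For every $u$, the polynomial
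$P_u(z)=1-\sum_j\theta_j(u)z^j$ has no zero in $\{|z|<1/\delta\}$.
\end{itemize}
As in [RS], the process is defined through \citet[Proposition~1]{GRS2015}, applied
to translates of $\btheta$ and $\sigma$. That result provides $T_0$, $\bar K$ and
$\delta_1\in(0,1)$, depending only on $d,\beta,R_0,\delta$, with the following
property. For $T\ge T_0$, Equation~\eqref{eq:tvar} has a unique solution that is
bounded in probability as $t\to-\infty$, and
\begin{equation}\label{eq:linear}
X_{t,T}=\sum_{m\ge0}\phi_{t,T}(m)\,\xi_{t-m}\quad\text{with}\quad
|\phi_{t,T}(m)|\le\bar K\delta_1^m .
\end{equation}

\begin{corollary}\label{cor:tvar}
Assume \textup{(T)}, \textup{(H)} and $\E|\xi_0|^{2q}<\infty$ for some $q\ge2$, and let
$M=2\lfloor T^{2\beta/(2\beta+1)}\rfloor$. For all $t\in\Z$ and $T\ge T_0$,
\[
\bigl\|\ttheta_{t,T}(M)-\btheta(t/T)\bigr\|_{L^q}\le C\,T^{-\beta/(2\beta+1)},
\]
where $C$ only depends on $q,h,d,\beta,R_0,\delta,\sigma_-$ and $\E|\xi_0|^{2q}$.
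\end{corollary}

Appendix~\ref{app:tvar} contains the proof. This is Corollary~4.2 of [RS], where
all the moments of $\xi_0$ are assumed finite. The rate matches the minimax lower
bound of \citet[Theorem~4]{MPR2005} for the quadratic risk, which covers Gaussian
innovations in particular.

\appendix

\section{A useful lemma}\label{app:lemma}

The following fact is classical and holds for arbitrary data. From now on,
$\htheta$ stands for $\htheta_{t,T}(M)$.

\begin{lemma}\label{lem:bound}
If $\hc\ne0$, then $\Gamma(\hc)$ is positive definite. In all cases,
\[
\Gamma(\hc)\,\htheta=\bm\gamma(\hc)\qquad\text{and}\qquad1+\|\htheta\|_1\le2^d .
\]
\end{lemma}

\begin{proof}
We may assume $\hc\ne0$, so that the polynomial $Y(z)=\sum_sY_sz^s$ is not zero. For
a real polynomial $P(z)=\sum_{j=0}^dp_jz^j$, put
\[
Q(P)=\sum_{i,j=0}^dp_ip_j\,\widehat c_{|i-j|}
=\frac1{2\pi M}\int_{-\pi}^{\pi}\bigl|P(\rme^{\rmi\lambda})\,Y(\rme^{\rmi\lambda})\bigr|^2\rmd\lambda .
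\]
This is positive for $P\ne0$, so $\Gamma(\hc)$ is positive definite. When $p_0=1$ and
$p_j=-a_j$ for $j\ge1$, it equals
$\widehat c_0-2\bm a'\bm\gamma(\hc)+\bm a'\Gamma(\hc)\bm a$. Hence the minimum of $Q$
under the constraint $p_0=1$ is attained at
\[
1-\sum_{j=1}^d\widehat\theta_jz^j=\prod_{i=1}^d(1-z_iz),\qquad z_i\in\mathbb C .
\]
Suppose that $|z_i|>1$ for some indices $i$, and replace each of these $z_i$ by
$1/\bar z_i$. The polynomial remains real, with constant term $1$. Since
$|1-z/\bar z_i|=|1-z_iz|/|z_i|$ for $|z|=1$, the value of $Q$ strictly decreases, a
contradiction. Thus $|z_i|\le1$ for all $i$, and $|\widehat\theta_j|\le\binom dj$.
\end{proof}

\section{Bounds of the estimation risk in the general setting}\label{app:main}

\subsection{Averaged covariances}
Fix $u\in\R$ and define, for $x\in\R$,
\[
\bc(x)=\int_0^1h^2(y)\,\bm c_{u+x(y-1/2)}\,\rmd y,\qquad
\bm\vartheta(x)=\Phi(\bc(x)).
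\]
As $h^2$ is a probability density and $\mathcal D$ is closed and convex, we have
$\bc(x)\in\mathcal D$ for every $x$. Moreover $\bm\vartheta(0)=\btheta_u$.

\begin{lemma}\label{lem:taylor}
The function $\bm\vartheta$ is $k$ times differentiable. With
$\bm a_\ell(u)=\bm\vartheta^{(\ell)}(0)/\ell!$, it satisfies, for all $x\in\R$,
\[
\bm\vartheta(x)=\btheta_u+\sum_{\ell=1}^k\bm a_\ell(u)\,x^\ell+\bm\rho(x),\qquad
\|\bm\rho(x)\|\le K|x|^\beta .
\]
If $h$ is symmetric, then $\bm a_\ell(u)=0$ for odd $\ell$.
\end{lemma}

\begin{proof}
Call a function on $\R$ \emph{regular} if it is bounded by some $K$ and
$\alpha$-H\"older with some constant $K$. Sums and products preserve this property.
For $0\le m\le k$, dominated convergence gives
\[
\overline c_j^{\,(m)}(x)=\int_0^1\!\!\int_{-\pi}^{\pi}h^2(y)\,(y-\tfrac12)^m\,
\rme^{\rmi j\lambda}\,\partial_1^mf\bigl(u+x(y-\tfrac12),\lambda\bigr)\,\rmd\lambda\,\rmd y,
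\]
which is regular by \eqref{eq:holder}. The rational map $\Phi$ has no pole on the
compact convex set $\mathcal D$, and this set only depends on $d,R,f_-$. So $\Phi$ and
its partial derivatives up to order $k$ are bounded and Lipschitz on $\mathcal D$,
and their compositions with $\bc$ are regular. By the chain rule,
$\bm\vartheta^{(k)}$ is a fixed polynomial in all these functions. It is therefore
regular, and Taylor's formula gives $\|\bm\rho(x)\|\le K|x|^{k+\alpha}$.

If $h$ is symmetric, the change of variable $y\mapsto1-y$ shows that $\bc$ is even.
Then $\bm\vartheta$ is even too.
\end{proof}

\begin{lemma}\label{lem:riemann}
For $u=t/T$ and $x=M/T$, we have $\|\E\hc-\bc(x)\|_\infty\le K(M^{-1}+T^{-b})$.
\end{lemma}

\begin{proof}
Fix $0\le j\le d$. Put $w_s=h(s/M)h((s-j)/M)$ if $s>j$ and $w_s=0$ otherwise, and
write $g_s=\gamma^*(t+s-M/2,T,j)$ and $g(y)=\gamma(u+x(y-1/2),j)$. Then
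\[
\E\widehat c_j-\overline c_j(x)=\sum_{s=1}^M\int_{(s-1)/M}^{s/M}
\Bigl[w_s\bigl(g_s-g(y)\bigr)+\bigl(w_s-h^2(y)\bigr)g(y)\Bigr]\rmd y .
\]
In the $s$-th integral, the times $(t+s-M/2)/T$ and $u+x(y-1/2)$ are at most $1/T$
apart. By \eqref{eq:wls} and \eqref{eq:holder}, the first term in the bracket is
bounded by $KT^{-b}$. The second one is bounded by $K/M$ if $[(s-d)/M,s/M]$ contains
none of the points $y_0,\dots,y_N$, because $h$ is then Lipschitz on this interval.
There are at most $(N+1)(d+1)$ other values of $s$, and for them it is bounded by
$K$. Integrating and summing gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expansion}}\label{app:proof-expansion}
Let $u=t/T$, $x=M/T$ and $\bc=\bc(x)$. For a given realization, consider the linear
map
\[
L(\bm e)=\Gamma(\bc)^{-1}\bigl(\bm\gamma(\bm e)-\Gamma(\bm e)\,\htheta\bigr),
\qquad\bm e\in\R^{d+1}.
\]
We have $L(\bc)=\bm\vartheta(x)-\htheta$, and $L(\hc)=0$ by Lemma~\ref{lem:bound}. Hence
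\begin{equation}\label{eq:identity}
\htheta-\bm\vartheta(x)=L(\hc-\bc).
\end{equation}
Each entry of $\bm\gamma(\bm e)-\Gamma(\bm e)\htheta$ is bounded by
$(1+\|\htheta\|_1)\|\bm e\|_\infty\le2^d\|\bm e\|_\infty$. Since $\bc\in\mathcal D$,
\begin{equation}\label{eq:norm}
\|L(\bm e)\|\le\frac{2^d\sqrt d}{2\pi f_-}\,\|\bm e\|_\infty .
\end{equation}
By \eqref{eq:identity} and Lemma~\ref{lem:taylor}, the expansion \eqref{eq:expansion}
holds with
\[
\bm r_M=\bm\rho(x)+L(\E\hc-\bc),\qquad\bm v_M=L(\hc-\E\hc).
\]
The bounds \eqref{eq:remainders} follow from \eqref{eq:norm},
Lemmas~\ref{lem:taylor} and~\ref{lem:riemann}, and the inequality
$T^{-b}\le1/M+(M/T)^\beta$. For the latter, use the first term on the right if
$\beta>1$ and $M\le T$, and the second one otherwise. The claim on symmetric tapers
is part of Lemma~\ref{lem:taylor}. \qed

\subsection{Proofs of Theorem~\ref{thm:romberg} and Corollary~\ref{cor:rate}}
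\label{app:proof-romberg}
Insert \eqref{eq:expansion}, at the bandwidths $2^jM$, into \eqref{eq:romberg}. The
coefficient of $(M/T)^\ell$ is $\bm a_\ell(t/T)\sum_j\omega_j2^{j\ell}$. It vanishes
by \eqref{eq:weights} if $\ell\in S$, and by symmetry otherwise. As
$\sum_j\omega_j=1$, Theorem~\ref{thm:romberg} holds with
$\widetilde{\bm r}_M=\sum_j\omega_j\bm r_{2^jM}$ and
$\widetilde{\bm v}_M=\sum_j\omega_j\bm v_{2^jM}$.

The bandwidth of Corollary~\ref{cor:rate} lies between $T^{2\beta/(2\beta+1)}$ and
$2T^{2\beta/(2\beta+1)}$. So $1/M$, $M^{-1/2}$ and $(M/T)^\beta$ are all at most
$2^\beta T^{-\beta/(2\beta+1)}$. This settles the case $p=q$, and Jensen's inequality
covers $p<q$. \qed

\begin{remark}\label{rem:deterministic}
Although this is not needed above, $\bm r_M$ can be made non-random when $M\le T$
and (C$_q$) holds. If $d\,\|\E\hc-\bc\|_\infty\le\pi f_-$, the eigenvalues of
$\Gamma(\E\hc)$ are at least $\pi f_-$, and the argument of
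\eqref{eq:identity}--\eqref{eq:norm} with $\E\hc$ in place of $\bc$ gives
$\|\htheta-\Phi(\E\hc)\|\le K\|\hc-\E\hc\|_\infty$. If not, Lemma~\ref{lem:riemann}
forces $M\le K$, so that $\|\htheta\|\le2^d\le KM^{-1/2}$. In both cases
$\|\htheta-\E\htheta\|_{L^q}\le K(1+C_q)M^{-1/2}$. One may thus replace $\bm r_M$ by
$\E\bm r_M$, and $\bm v_M$ by $\E\bm v_M+\htheta-\E\htheta$, which is still of order
$M^{-1/2}$ in $L^q$.
\end{remark}

\section{Postponed proof for TVAR processes}\label{app:tvar}

To deduce Corollary~\ref{cor:tvar} from Corollary~\ref{cor:rate}, we check (M), with
$\btheta_u=\btheta(u)$, and (C$_q$). In this appendix, $K$ may depend on the same
quantities as the constant $C$ of Corollary~\ref{cor:tvar}.

\subsection{Assumption (M)}
Put $f(u,\lambda)=\sigma^2(u)/(2\pi|P_u(\rme^{-\rmi\lambda})|^2)$. Factoring $P_u$
shows that $(1-\delta)^d\le|P_u|\le2^d$ on the unit circle, and that
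$1/P_u(z)=\sum_{m\ge0}\psi_mz^m$ with $|\psi_m|\le(m+1)^{d-1}\delta^m$. Hence
$f\ge\sigma_-^2/(2\pi4^d)$, and $f(\cdot,\lambda)\in\Lambda(\beta,K)$ by the product
and quotient rules. The function $f(u,\cdot)$ is the spectral density of the causal
stationary autoregression $X_s(u)=\sigma(u)\sum_m\psi_m\xi_{s-m}$, whose Yule-Walker
equations give $\btheta_u=\btheta(u)$.

Let $u=t/T$. By \eqref{eq:linear}, the sequence $D_s=X_{s,T}-X_s(u)$ is bounded in
$L^2$. It satisfies $D_s-\sum_i\theta_i(u)D_{s-i}=\eta_s$, where
\[
\eta_s=\sum_{i=1}^d\bigl(\theta_i(s/T)-\theta_i(u)\bigr)X_{s-i,T}
+\bigl(\sigma(s/T)-\sigma(u)\bigr)\xi_s .
\]
Therefore $D_s=\sum_m\psi_m\eta_{s-m}$. By \eqref{eq:holder} we have
$\|\eta_s\|_{L^2}\le K|s-t|^bT^{-b}$, so $\|D_{t-j}\|_{L^2}\le KT^{-b}$ for
$0\le j\le d$. The Cauchy-Schwarz inequality now yields \eqref{eq:wls}.

\subsection{Assumption (C$_q$)}
Set $\xi'_s=\xi_{t+s-M/2}$. By \eqref{eq:linear},
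\[
M(\widehat c_j-\E\widehat c_j)=\sum_{m,n\ge0}\ \sum_{s=1}^M\kappa_{s,m,n}
\bigl(\xi'_{s-m}\,\xi'_{s-j-n}-\mathbf 1_{\{m=j+n\}}\bigr),
\]
with deterministic coefficients such that $|\kappa_{s,m,n}|\le K\delta_1^{m+n}$. For
fixed $(m,n)$, the terms $Z_s$ of the inner sum are martingale differences for the
filtration generated by $\{\xi'_r: r\le s-\min(m,j+n)\}$, and
$\|Z_s\|_{L^q}\le K\delta_1^{m+n}$. For martingale differences and $q\ge2$, the
inequality of \citet{Burkholder1973}, combined with Minkowski's, states that
$\|\sum_sZ_s\|_{L^q}^2\le B_q\sum_s\|Z_s\|_{L^q}^2$, where $B_q$ only depends on $q$.
The inner sum thus has $L^q$-norm at most $K\delta_1^{m+n}\sqrt M$. Summing over $m$
and $n$ gives (C$_q$). \qed

\begin{thebibliography}{99}

\bibitem[Bach(2020)]{Bach2020}
F.~Bach. On the effectiveness of Richardson extrapolation in machine learning.
arXiv:2002.02835 (2020).

\bibitem[Burkholder(1973)]{Burkholder1973}
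D.~L.~Burkholder. Distribution function inequalities for martingales.
\emph{Ann. Probab.} \textbf{1}, 19--42 (1973).

\bibitem[Dahlhaus(1996)]{Dahlhaus1996}
R.~Dahlhaus. On the Kullback-Leibler information divergence of locally stationary
processes. \emph{Stochastic Process. Appl.} \textbf{62}, 139--168 (1996).

\bibitem[Dahlhaus and Giraitis(1998)]{DG1998}
R.~Dahlhaus and L.~Giraitis. On the optimal segment length for parameter estimates
for locally stationary time series. \emph{J. Time Ser. Anal.} \textbf{19}, 629--655
(1998).

\bibitem[Ding and Zhou(2021)]{DZ2023}
X.~Ding and Z.~Zhou. Auto-regressive approximations to non-stationary time series,
with inference and applications. arXiv:2112.00693 (2021).

\bibitem[Giraud et~al.(2015)]{GRS2015}
C.~Giraud, F.~Roueff and A.~S\'anchez-P\'erez. Aggregation of predictors for
nonstationary sub-linear processes and online adaptive forecasting of time varying
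autoregressive processes. \emph{Ann. Statist.} \textbf{43}, 2412--2450 (2015).

\bibitem[Kley et~al.(2019)]{KPF2019}
T.~Kley, P.~Preu\ss{} and P.~Fryzlewicz. Predictive, finite-sample model choice for
time series under stationarity and non-stationarity. \emph{Electron. J. Stat.}
\textbf{13}, 3710--3774 (2019).

\bibitem[Moulines et~al.(2005)]{MPR2005}
E.~Moulines, P.~Priouret and F.~Roueff. On recursive estimation for time varying
autoregressive processes. \emph{Ann. Statist.} \textbf{33}, 2610--2654 (2005).

\bibitem[Pakula and Kay(1983)]{PK1983}
L.~Pakula and S.~Kay. Simple proofs of the minimum phase property of the prediction
error filter. \emph{IEEE Trans. Acoust. Speech Signal Process.} \textbf{31}, 501
(1983).

\bibitem[Roueff and S\'anchez-P\'erez(2018)]{RS2018}
F.~Roueff and A.~S\'anchez-P\'erez. Prediction of weakly locally stationary processes
by auto-regression. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{15},
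1215--1239 (2018). Statement numbers refer to arXiv:1602.01942.

\end{thebibliography}

\end{document}
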